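\documentclass[reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\title[An elementary proof of quantum Kantorovich duality]{An elementary proof of strong Kantorovich duality for quantum optimal transport with generic cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
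\subjclass[2020]{Primary: 49Q22; 81P16. Secondary: 90C46.}
\keywords{quantum optimal transport, Kantorovich duality, unbounded cost}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the Kantorovich duality theorem of Bunth, Pitrik, Titkos, and Virosztek, for arbitrary states on a separable Hilbert space and possibly unbounded cost. We choose pure states one at a time, each correcting the marginal error of its predecessors. A telescoping sum shows that their averages accumulate at a coupling whose cost is at most the dual value. This gives the duality and the existence of an optimal coupling together. No separation, minimax, or convex duality theorem is used, not even in finite dimensions.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and main result}

Kantorovich turned the transport problem of Monge into a linear program over couplings of two probability measures \cite{Kantorovich}. The resulting duality, which expresses the least transport cost as a supremum over potentials, underlies much of the modern theory; see \cite{Villani}. Among the quantum versions of the problem, those of Golse, Mouhot, and Paul \cite{GMP} and of De Palma and Trevisan \cite{DPT} keep this linear structure: a coupling is a state with prescribed partial traces, and the cost is a positive operator. Bunth, Pitrik, Titkos, and Virosztek extended the model of \cite{DPT} to non-quadratic costs \cite{BPTV-p}, and established strong duality for a linear relaxation of the extended problem \cite[Theorem 1]{BPTV}. That theorem is the subject of this note.

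In finite dimensions such statements are instances of semidefinite programming duality, as in the work of Cole, Eckstein, Friedland, and \.Zyczkowski \cite{CEFZ}. In infinite dimensions we know of two methods. The first is due to Caglioti, Golse, and Paul \cite{CGP}, and is followed in \cite{BPTV} and by Gerolin and Lin \cite{GL}. One applies the Fenchel--Rockafellar theorem on the space of all bounded operators and computes two Legendre transforms. The outcome is an abstract functional, so one must still prove that it comes from a density operator, and account for the fact that an unbounded cost lies outside its domain. The second method is due to Barthe et al.\ \cite[Theorem 56]{Barthe}, who treat two marginals. They start from the finite-dimensional duality theorem, let the dimension grow with the help of a dimension-independent perturbation bound, and reach unbounded costs by truncation and a further limit.

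The proof given here starts from no duality theorem. Let $D$ be the dual value, and suppose that it is finite. The definition of $D$ alone provides a cheap pure state whose marginal error points against any given direction. Repeating this choice and expanding a square, we get states with almost correct marginals and cost at most $D+o(1)$, and any weak limit point of these is an optimal coupling. Of the ingredients listed above, only a compactness argument remains. Both earlier methods need one in some form, and we include it in full.

The tools have a history in other fields. Our recursion is the dual subgradient method with primal averaging, also called the drift-plus-penalty method, and estimates of the type \eqref{eq:main} below are standard for it; see Nedi\'c and Ozdaglar \cite{NO} and Neely \cite{Neely}. Steering an average by its accumulated error goes back to Blackwell \cite{Blackwell}, and Freund and Schapire \cite{FS} derive the minimax theorem from the analysis of an iteration. In classical transport, Korman, McCann, and Seis \cite{KMS} avoid the Hahn--Banach theorem by minimizing the cost plus a quadratic penalty on the marginals. Their potentials, like ours, are rescaled marginal errors. The compactness argument is the usual tightness argument for states, cf.\ \cite{HS} and \cite[Lemma 52]{Barthe}. Our contribution is the observation that this recursion, run in the Hilbert--Schmidt norm of the marginals, depends neither on the dimension nor on the size of the cost, and so proves the quantum theorem directly in full generality.

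\subsection{Basic notions, notation}

Let $\cH$ be a separable complex Hilbert space. We write $\cS(\cH)$ for its states (positive operators of trace one), $\cB(\cH)$ for the bounded operators, and $\cT_2(\cH)$ for the separable Hilbert space of Hilbert--Schmidt operators. The superscript $sa$ selects the self-adjoint elements. The transpose of $X\in\cB(\cH)$ acts on the dual space $\cH^*$ by $X^T\eta=\eta\circ X$. Transposition maps $\cB(\cH)^{sa}$ onto $\cB(\cH^*)^{sa}$ and states to states, and $\tr[\rho^TX^T]=\tr[\rho X]$.

On a tensor product $\cK=\cH_1\otimes\dots\otimes\cH_m$, the symbol $B^{(j)}$ denotes the operator that acts as $B\in\cB(\cH_j)$ on the $j$th factor and as the identity on the others. The $j$th marginal of $\Gamma\in\cS(\cK)$ is the state $(\Gamma)_j\in\cS(\cH_j)$ with
\[
\tr[(\Gamma)_jB]=\tr[\Gamma B^{(j)}]\qquad(B\in\cB(\cH_j)).
\]

Let $C$ be a positive self-adjoint operator on $\cK$, possibly unbounded. Let $F_N$ be its spectral projection for the interval $[0,N]$, and put $C_N:=CF_N\in\cB(\cK)$. The expectation of $C$ in a state $\Gamma$ is, as usual, the mean of its spectral distribution, that is, the increasing limit
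\begin{equation}\label{eq:expectation}
\tr[\Gamma C]:=\lim_{N\to\infty}\tr[\Gamma C_N]\in[0,\infty].
\end{equation}
It is affine in $\Gamma$, and equals $\ip{x}{Cx}$ if $\Gamma=\proj{x}$ with $x\in\dom(C)$. As in \cite{BPTV}, for $Z\in\cB(\cK)^{sa}$ we write $Z\le C$ if $\ip{x}{Zx}\le\ip{x}{Cx}$ for every $x\in\dom(C)$.

\section{Kantorovich duality}

We begin with the setting of \cite{BPTV}. Let $\cA=\{A_1,\dots,A_K\}$ consist of self-adjoint, possibly unbounded operators on $\cH$, with spectral measures $E_1,\dots,E_K$. A lower semicontinuous function $c:\R^K\times\R^K\to[0,\infty)$ then determines the positive self-adjoint operator
\begin{equation}\label{eq:cost}
C_c^{(\cA)}=\iint_{\R^K\times\R^K}c(x,y)\,\dd E_1(y_1)\otimes\dd E_1^T(x_1)\otimes\dots\otimes\dd E_K(y_K)\otimes\dd E_K^T(x_K)
\end{equation}
on $\cK=(\cH\otimes\cH^*)^{\otimes K}$, which we view as a product of $2K$ factors. For $\rho,\omega\in\cS(\cH)$, the primal and dual problems are the following.

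\begin{problem}\label{prob:primal}
Minimize $\tr[\Gamma C_c^{(\cA)}]$ over the \emph{couplings}, that is, over all $\Gamma\in\cS(\cK)$ with
\[
(\Gamma)_{2k-1}=\omega\quad\text{and}\quad(\Gamma)_{2k}=\rho^T\qquad(k=1,\dots,K).
\]
\end{problem}

\begin{problem}\label{prob:dual}
Maximize $\sum_{k=1}^K\left(\tr[\omega Y_k]+\tr[\rho X_k]\right)$ over all $X_1,Y_1,\dots,X_K,Y_K\in\cB(\cH)^{sa}$ with
\[
\sum_{k=1}^K\left(Y_k^{(2k-1)}+(X_k^T)^{(2k)}\right)\le C_c^{(\cA)}.
\]
\end{problem}

\begin{theorem}[{\cite[Theorem 1]{BPTV}}]\label{thm:main}
For all $\cH$, $\cA$, $c$, $\rho$, and $\omega$ as above, the infimum in Problem \ref{prob:primal} is attained and equals the supremum in Problem \ref{prob:dual}. The common value may be $+\infty$.
\end{theorem}

\begin{proof}
Put $C:=C_c^{(\cA)}$ and $m:=2K$, let $\cH_1,\dots,\cH_m$ be the factors of $\cK$, and rename
\[
\rho_{2k-1}:=\omega,\qquad\rho_{2k}:=\rho^T,\qquad Z_{2k-1}:=Y_k,\qquad Z_{2k}:=X_k^T.
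\]
A coupling is now a state with marginals $\rho_1,\dots,\rho_m$. Call a tuple of operators $Z_j\in\cB(\cH_j)^{sa}$ \emph{admissible} if $\sum_jZ_j^{(j)}\le C$. The supremum in Problem \ref{prob:dual} is
\[
D:=\sup\Big\{\sum_{j=1}^m\tr[\rho_jZ_j]\;\Big|\;(Z_1,\dots,Z_m)\text{ is admissible}\Big\},
\]
and $D\ge0$ because the zero tuple is admissible.

\medskip
\emph{Step 1: every coupling costs at least $D$.}
Let $\Gamma$ be a coupling, let $(Z_j)$ be admissible, and put $Z:=\sum_jZ_j^{(j)}$. The range of $F_N$ lies in $\dom(C)$, so $F_NZF_N\le C_N$. The operators $F_NZF_N$ are uniformly bounded and tend strongly to $Z$. Hence
\[
\sum_j\tr[\rho_jZ_j]=\tr[\Gamma Z]=\lim_{N\to\infty}\tr[\Gamma F_NZF_N]\le\tr[\Gamma C].
\]
It remains to find a coupling of cost at most $D$. If $D=\infty$, then $\rho_1\otimes\dots\otimes\rho_m$ is one. From now on $D<\infty$.

\medskip
\emph{Step 2: approximate couplings of cost at most $D+o(1)$.}
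Consider the real Hilbert space $\cV:=\bigoplus_j\cT_2(\cH_j)^{sa}$ with inner product $\ip{S}{S'}=\sum_j\tr[S_jS'_j]$. The marginal error of $\Gamma\in\cS(\cK)$ is
\[
\Delta(\Gamma):=\big((\Gamma)_1-\rho_1,\dots,(\Gamma)_m-\rho_m\big)\in\cV.
\]
It is affine in $\Gamma$, and $\|\Delta(\Gamma)\|^2\le4m$ because states have Hilbert--Schmidt norm at most one.

For every $S\in\cV$ and $\varepsilon>0$ there is a pure state $\pi$ such that
\begin{equation}\label{eq:choice}
\tr[\pi C]+\ip{S}{\Delta(\pi)}\le D+\varepsilon.
\end{equation}
Indeed, the operators $Z_j:=\big(\tr[\rho_jS_j]+\frac{D+\varepsilon}{m}\big)I-S_j$ satisfy $\sum_j\tr[\rho_jZ_j]=D+\varepsilon>D$, so they are not admissible. Thus there is a unit vector $x\in\dom(C)$ for which $\pi:=\proj{x}$ satisfies
\[
\tr[\pi C]<\sum_j\tr[(\pi)_jZ_j]=D+\varepsilon-\ip{S}{\Delta(\pi)}.
\]

Fix an integer $n\ge1$ and let $R_0:=0\in\cV$. For $i=1,\dots,n^2$, choose $\pi_i$ by \eqref{eq:choice} with $S=\frac2nR_{i-1}$ and $\varepsilon=\frac1n$, and set $R_i:=R_{i-1}+\Delta(\pi_i)$. Expanding $\|R_i\|^2$, we get
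\[
\tr[\pi_iC]+\frac{\|R_i\|^2-\|R_{i-1}\|^2}{n}
=\tr[\pi_iC]+\frac2n\ip{R_{i-1}}{\Delta(\pi_i)}+\frac{\|\Delta(\pi_i)\|^2}{n}
\le D+\frac{4m+1}{n}.
\]
Now average over $i$. The squared norms telescope, and the state $\Gamma_n:=n^{-2}\sum_{i=1}^{n^2}\pi_i$ satisfies $R_{n^2}=n^2\Delta(\Gamma_n)$. Therefore
\begin{equation}\label{eq:main}
\tr[\Gamma_nC]+n\,\|\Delta(\Gamma_n)\|^2\le D+\frac{4m+1}{n}.
\end{equation}
Both terms on the left are non-negative. It follows that $\limsup_n\tr[\Gamma_nC]\le D$, and that $(\Gamma_n)_j\to\rho_j$ in Hilbert--Schmidt norm for each $j$.

\medskip
\emph{Step 3: passing to the limit.}
The states $\Gamma_n$ lie in the unit ball of the separable Hilbert space $\cT_2(\cK)$. By the diagonal argument, a subsequence converges weakly to some $\Gamma\in\cT_2(\cK)$, and all limits below are taken along it. In particular, $\tr[\Gamma_nB]\to\tr[\Gamma B]$ for every $B$ of finite rank. Taking for $B$ the finite-rank projections, we see that $\Gamma\ge0$ and $\tr\Gamma\le1$.

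To see that no mass is lost, let $P_j$ be a finite-rank projection on $\cH_j$ for each $j$, and put $P:=P_1\otimes\dots\otimes P_m$. The projections $P_j^{(j)}$ commute and have product $P$, so $I-P\le\sum_j(I-P_j^{(j)})$. Hence
\[
1-\tr\Gamma\le1-\tr[\Gamma P]=\lim_n\tr[\Gamma_n(I-P)]
\le\lim_n\sum_j\big(1-\tr[(\Gamma_n)_jP_j]\big)=\sum_j\big(1-\tr[\rho_jP_j]\big).
\]
The last sum can be made arbitrarily small, so $\Gamma$ is a state.

Finally, let $B\in\cB(\cK)$ be positive, and let $(e_l)$ be an orthonormal basis of $\cK$. Fatou's lemma for series gives
\begin{equation}\label{eq:fatou}
\tr[\Gamma B]=\sum_l\lim_n\ip{B^{1/2}e_l}{\Gamma_nB^{1/2}e_l}\le\liminf_n\tr[\Gamma_nB].
\end{equation}
The choices $B=(\proj{y})^{(j)}$ with $y\in\cH_j$ show that $(\Gamma)_j\le\rho_j$. Both sides have trace one, so they are equal, and $\Gamma$ is a coupling. The choice $B=C_N$ shows that $\tr[\Gamma C_N]\le\liminf_n\tr[\Gamma_nC]\le D$ for every $N$. By \eqref{eq:expectation} we have $\tr[\Gamma C]\le D$, which together with Step 1 proves the theorem.
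\end{proof}

\section{Strong duality for other cost operators}

After the renaming at its start, the proof uses only that the factors $\cH_j$ are separable and that $C$ is positive and self-adjoint. It therefore proves the following statement as well.

\begin{corollary}\label{cor:general}
Let $\cH_1,\dots,\cH_m$ be separable, let $\rho_j\in\cS(\cH_j)$, and let $C$ be a positive self-adjoint operator on $\cK=\cH_1\otimes\dots\otimes\cH_m$. Then
\begin{equation}\label{eq:general}
\sup\Big\{\sum_j\tr[\rho_jZ_j]\;\Big|\;\sum_jZ_j^{(j)}\le C\Big\}
=\min\big\{\tr[\Gamma C]\;\big|\;(\Gamma)_j=\rho_j\text{ for all }j\big\},
\end{equation}
where $Z_j$ ranges over $\cB(\cH_j)^{sa}$ and $\Gamma$ over $\cS(\cK)$.
\end{corollary}

The case $\cK=L^2(\R^K)\otimes L^2(\R^K)^*$, with a cost that is a function of the position operators, is \cite[Corollary 3]{BPTV}. The cost in \cite[Corollary 2]{BPTV} is a finite sum of positive self-adjoint operators on $\cH\otimes\cH^*$. If these are unbounded, the operator sum need not be self-adjoint, and it is natural to add their quadratic forms instead. The next version allows this.

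\begin{corollary}\label{cor:forms}
Let $\cK$ and $\rho_j$ be as in Corollary \ref{cor:general}, and let $0\le C_1\le C_2\le\dots$ be any bounded operators on $\cK$. Then \eqref{eq:general} holds if $\tr[\Gamma C]$ stands for $\lim_N\tr[\Gamma C_N]$, and $Z\le C$ means that $\ip{x}{Zx}\le\lim_N\ip{x}{C_Nx}$ for all $x\in\cK$.
\end{corollary}

\begin{proof}
If $Z\le C$ and $\Gamma=\sum_l\lambda_l\proj{x_l}$ is the spectral decomposition of a state, then monotone convergence gives
\[
\tr[\Gamma Z]\le\sum_l\lambda_l\lim_N\ip{x_l}{C_Nx_l}=\lim_N\tr[\Gamma C_N].
\]
This replaces the inequality of Step 1. The rest of the proof of Theorem \ref{thm:main} is unchanged, except that the vector $x$ in Step 2 is taken from $\cK$.
\end{proof}

For a sum of positive self-adjoint operators, one takes for $C_N$ the sum of their spectral truncations at level $N$. Corollary \ref{cor:forms} also allows a cost that has the value $+\infty$ on a subspace, as in \cite{Barthe}.

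\end{document}
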